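# A Short Convergence Proof for Policy Alignment in Reinforcement Learning via a Frozen Multiplier

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the $\mathcal O(1/T)$ convergence theorem for A-PARL, the bilevel policy alignment algorithm of Chakraborty et al. (2024). Once a Lagrange multiplier is frozen, the algorithm's update direction and the true upper-level gradient become two values of one map, which is linear in the derivatives of the objectives. A single likelihood-ratio estimate shows that this map is Lipschitz. No divergence between trajectory distributions and no perturbation bound for an inverse Hessian is needed. We require the lower-level curvature conditions only on an open set containing the initial sublevel sets, which matters because their global form contradicts bounded rewards. We also correct one constant in the original bound and show that a correction is necessary.

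## 1 Introduction

When a reward is fitted to feedback on an agent's own behavior, each change of the reward changes the policy, and with it the data on which the reward is judged. Chakraborty et al. (2024), henceforth *the source*, model this loop as a bilevel problem called PARL. Their main theorem gives an $\mathcal O(1/T)$ stationarity rate for the algorithm A-PARL. This algorithm evaluates the upper-level gradient at a policy that is only approximately optimal, so its analysis turns on two questions: *(i) How do trajectory expectations respond to an error in the policy? (ii) How does that error pass through the inverse Hessian in the upper-level gradient?*

The source answers (i) with a hybrid-policy bound on an $f$-divergence, followed by a separate change-of-measure estimate for each derivative. It answers (ii) in the usual way, by perturbing a product of matrices one factor at a time. Our contributions are the following.

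- **One identity for the gradient error.** Identity (5) answers (ii) by the chain rule. It replaces both the factor-by-factor expansion and the Lipschitz estimate for the inverse Hessian.
- **One estimate for the distribution shift.** Everything left to bound is a derivative of the expectation of a bounded function, so Lemma 1 answers (i) at both levels at once.
- **Hypotheses that can be satisfied.** The proof uses a weaker form of the source's curvature assumption. Appendix C shows that the original hypotheses are inconsistent and that ours are consistent.

## 2 Related Works

**Inexact hypergradients.** The closest work is Ghadimi & Wang (2018). Like the source, we follow their plan of combining lower-level convergence, a gradient error bound and inexact descent. Our last step is the calculation in their Theorem 2.1(c). The shortest earlier route to the PARL theorem that we know would combine their Lemma 2.2(a) with the smoothness and PL results cited below. That lemma introduces six intermediate differences and uses the resolvent identity. Ehrhardt & Roberts (2023, Lemmas 12–14) and Salehi et al. (2025, Lemma 1) also pass through Lipschitz continuity of the inverse Hessian. This is the step we simplify, and we obtain the same constant as Ghadimi & Wang. The Lagrangian itself is the classical one of adjoint methods (Céa, 1986; Becker & Rannacher, 2001).

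**Smoothness of policy objectives.** Lemma 1 is a standard type of calculation. See Shen et al. (2019) for the Hessian formula, and Zhang et al. (2020) and Maniyar et al. (2024) for its Lipschitz continuity. Papini et al. (2022) and Yuan et al. (2022) give bounds based on moments and orthogonality of the scores.

**The Polyak–Łojasiewicz (PL) condition.** Lemma 3 combines the linear rate of Polyak (1963) with quadratic growth (Karimi et al., 2016). We prove the latter by a known variational argument (Drusvyatskiy et al., 2015; Liao et al., 2024). The conflict between global PL and boundedness assumptions is known in optimization (Karimi et al., 2026). In bilevel RL, Yang et al. (2025) and Gaur et al. (2026) question uniform PL and analyze different algorithms for regularized problems.

## 3 Problem Formulation

Consider a finite-horizon MDP with discount $\gamma\in(0,1)$, policies $\pi_\theta$ with $\theta\in\mathbb R^d$, and rewards $r_\nu$ with $\nu\in\mathbb R^n$. A trajectory $\tau$ has density

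$$p_\theta(\tau)=\prod_h\pi_\theta(a_h|s_h)\tag{1}$$

with respect to a measure $d\tau$ that depends on neither $\theta$ nor $\nu$. This measure collects the initial law, the transitions and a reference measure on actions. We write $\mathbb E_\theta$ for the corresponding expectation. Norms are Euclidean or operator norms.

### 3.1 The Bilevel Problem

As in the source's analysis, we choose signs so that both levels minimize. For a utility $U_\nu$ and a regularizer $\zeta$, put

$$V(\nu,\theta)=\mathbb E_\theta\Big[\sum_{h=0}^{H_\ell-1}\gamma^hr_\nu(s_h,a_h)\Big],\qquad G(\nu,\theta)=\mathbb E_\theta[U_\nu(\tau)]+\zeta(\nu).$$

The problem is

$$\min_\nu\ \Phi(\nu):=G(\nu,\theta^*(\nu)),\qquad \theta^*(\nu)=\arg\min_\theta V(\nu,\theta).\tag{2}$$

The two levels may have different initial laws and different horizons $H_\ell$ and $H_u$. Let $H$ bound the number of factors in (1) at either level. The symbols $\nabla_\nu$ and $\nabla_\theta$ always denote partial derivatives. The source writes $\nabla_\nu G(\nu,\theta^*(\nu))$ for our $\nabla\Phi(\nu)$.

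### 3.2 RLHF as a Special Case

In RLHF, an upper-level sample consists of two trajectories and a preference label. Its density again has the form (1), with $2H_u$ factors, because the conditional law of the label can be absorbed into $d\tau$. If $|r_\nu|\le R$, the Bradley–Terry loss lies between $0$ and $\log(1+e^{2H_uR})$. This case therefore needs no separate argument.

## 4 Proposed Approach: Freezing the Multiplier

A-PARL uses the direction

$$\widetilde\nabla G(\nu,\theta)=\nabla_\nu G-\nabla^2_{\nu\theta}V\,(\nabla^2_\theta V)^{-1}\nabla_\theta G,\tag{3}$$

with every term evaluated at $(\nu,\theta)$.

> **Algorithm 1 (A-PARL; Chakraborty et al., 2024).** Given $\nu_0$, $\theta^0$ and step sizes $\alpha_u,\alpha_\ell>0$, repeat for $t=0,1,\dots$
>
> 1. Starting from $\theta^0$, take $K=t+1$ steps $\theta^{k+1}=\theta^k-\alpha_\ell\nabla_\theta V(\nu_t,\theta^k)$. Call the result $\theta^K(\nu_t)$.
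> 2. Set $\nu_{t+1}=\nu_t-\alpha_u\widetilde\nabla G(\nu_t,\theta^K(\nu_t))$.

**Remark 1.** As in the source, derivatives come from exact oracles. In particular, $\nabla^2_\theta V$ is the true Hessian. The source's displayed formula for it omits the outer-product term in (8) below.

**The identity.** Suppose that $\theta^*$ is differentiable, as we verify in Appendix B.2. Fix a point $(\nu,\theta)$ at which (3) is defined, and let $D=\nabla\theta^*(\nu)\in\mathbb R^{n\times d}$. Set

$$w=\nabla^2_\theta V(\nu,\theta)^{-1}\nabla_\theta G(\nu,\theta),\qquad \mathcal L=G-w^\top\nabla_\theta V.$$

Holding $w$ and $D$ constant, define

$$\Psi(x)=\nabla_\nu\mathcal L(\nu,x)+D\,\nabla_\theta\mathcal L(\nu,x),\qquad x\in\mathbb R^d.\tag{4}$$

At $x=\theta$, the second term vanishes by the choice of $w$, and the first term is (3). On the graph of $\theta^*$ we have $\nabla_\theta V=0$, so $\mathcal L(\cdot,\theta^*(\cdot))=\Phi$. At $x=\theta^*(\nu)$, formula (4) is therefore the chain rule for $\nabla\Phi(\nu)$. Hence

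$$\boxed{\ \widetilde\nabla G(\nu,\theta)-\nabla\Phi(\nu)=\Psi(\theta)-\Psi(\theta^*(\nu)).\ }\tag{5}$$

The map $\Psi$ is a linear combination of derivatives of $G$ and $V$ with constant coefficients.

## 5 Convergence Analysis

All bounds below are uniform in the arguments not mentioned.

**Assumption 1.** $G$ is $C^1$ and $|U_\nu(\tau)|\le\bar U$. The maps $\nabla_\nu G(\nu,\cdot)$ and $\nabla\Phi$ are $L_g$-Lipschitz, and $G^*:=\inf\Phi>-\infty$.

**Assumption 2.** The reward is $C^1$ in $\nu$, with $|r_\nu|\le R$ and $\|\nabla_\nu r_\nu\|\le L_r$.

**Assumption 3.** The score $\nabla_\theta\log\pi_\theta(a|s)$ has norm at most $B$ and is $L_1$-Lipschitz in $\theta$. Its derivative $\nabla^2_\theta\log\pi_\theta(a|s)$ is $L_2$-Lipschitz in $\theta$.

**Assumption 4.** Each $V(\nu,\cdot)$ has a unique minimizer $\theta^*(\nu)$. There is an open set $\Theta$ containing every sublevel set $S_\nu=\{\theta:V(\nu,\theta)\le V(\nu,\theta^0)\}$, and there are $\mu,\hat\mu>0$, such that for all $\nu$ and all $\theta\in\Theta$,

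$$\|\nabla_\theta V(\nu,\theta)\|^2\ge\frac\mu2\big(V(\nu,\theta)-V(\nu,\theta^*(\nu))\big),\tag{6}$$

and every eigenvalue of $\nabla^2_\theta V(\nu,\theta)$ has modulus at least $\hat\mu$.

These are the source's hypotheses in the form its proof uses, including the normalization of (6), except that the source takes $\Theta=\mathbb R^d$. Differentiability in $\nu$, the two-sided bounds on $r_\nu$ and $U_\nu$, the $L_g$-smoothness of $\Phi$ and the schedule $K=t+1$ appear in its derivations rather than in its theorem statement.

We first control all trajectory expectations.

**Lemma 1.** *Under Assumption 3, let $F(\theta)=\mathbb E_\theta[f(\tau)]$ with $|f|\le1$. Then $F$, $\nabla F$ and $\nabla^2F$ are Lipschitz, with respective constants*

$$b_1=\sqrt H\,B,\qquad b_2=H(B^2+L_1),\qquad b_3=H^2B^3+3H^{3/2}BL_1+HL_2.$$

The proof is in Appendix B.1. Together with (5), this lemma bounds the error of the update direction.

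**Lemma 2.** *Under Assumptions 1–4, put $\omega=\bar Ub_1/\hat\mu$, $\kappa=H_\ell L_rb_1/\hat\mu$ and*

$$C=(L_g+\omega H_\ell L_rb_2)+\kappa\,(\bar Ub_2+\omega H_\ell Rb_3).$$

*Then $\|\widetilde\nabla G(\nu,\theta)-\nabla\Phi(\nu)\|\le C\|\theta-\theta^*(\nu)\|$ for all $\nu$ and all $\theta\in\Theta$.*

The proof is in Appendix B.2. For the lower level we keep the source's notation. Let $L_6$ be any common Lipschitz constant of the maps $\nabla_\theta V(\nu,\cdot)$. By Lemma 1, $H_\ell Rb_2$ is one. Set

$$Z=\sup_\nu\|\theta^0-\theta^*(\nu)\|^2,\qquad \eta=1-\frac{\mu\alpha_\ell}{2}\Big(1-\frac{\alpha_\ell L_6}{2}\Big),$$

where $Z$ is taken to be finite, as in the source.

**Lemma 3.** *Under Assumptions 2–4, let $0<\alpha_\ell<2/L_6$. Then $\eta\in[0,1)$, the lower-level iterates lie in $\Theta$, and*

$$\|\theta^K(\nu)-\theta^*(\nu)\|^2\le\frac{4L_6Z}{\mu}\,\eta^K.$$

The proof is in Appendix B.3.

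**Theorem 1.** *Under Assumptions 1–4, let $0<\alpha_\ell<2/L_6$ and $\alpha_u,c_1>0$. Put $G_0=\Phi(\nu_0)$ and*

$$\delta_1=\alpha_u\Big(1-\frac1{2c_1}-L_g\alpha_u\Big),\qquad \delta_2=4C^2\,\alpha_u\Big(\frac{c_1}2+L_g\alpha_u\Big).$$

*If $\delta_1>0$, then for every $T\ge1$ the iterates of Algorithm 1 satisfy*

$$\frac1T\sum_{t=1}^T\|\nabla\Phi(\nu_t)\|^2\le\frac{G_0-G^*}{\delta_1T}+\frac{\eta\,\delta_2L_6Z}{T\delta_1\mu(1-\eta)}.\tag{7}$$

The proof is in Appendix A.

**Remark 2 (Relation to the original statement).** Inequality (7) is the bound of the source's Theorem 1, with the same expressions for $\delta_1$ and $\eta$. Our step-size conditions say exactly that $\delta_1>0$ and $\eta<1$, which the original proof also needs. The one change in the bound is the factor $4C^2$ in $\delta_2$. The source's statement has no such factor, while its proof uses $H_u^2L_2^2/2+2H_u^4\tilde u^2\gamma_1^2$, in its notation. Appendix C shows that both choices fail under Assumptions 1–4. With $\Theta=\mathbb R^d$, the printed statement is true, but only vacuously. Our proof makes no use of that vacuity.

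## 6 Conclusion

The error in the A-PARL update is an increment of one Lipschitz map. Given this, the dependence of the upper-level data on the policy costs a single likelihood-ratio calculation, and the $\mathcal O(1/T)$ rate follows from standard descent estimates. Like the original, the result concerns exact oracles and counts outer iterations.

## References

- R. Becker and R. Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numerica*, 10, 2001.
- J. Céa. Conception optimale ou identification de formes, calcul rapide de la dérivée directionnelle de la fonction coût. *M2AN*, 20, 1986.
- S. Chakraborty, A. S. Bedi, A. Koppel, H. Wang, D. Manocha, M. Wang and F. Huang. PARL: A unified framework for policy alignment in reinforcement learning from human feedback. *ICLR*, 2024. arXiv:2308.02585.
- D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Curves of descent. *SIAM J. Control Optim.*, 53, 2015.
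- M. J. Ehrhardt and L. Roberts. Analyzing inexact hypergradients for bilevel learning. arXiv:2301.04764, 2023.
- M. Gaur, N. Saxena and V. Aggarwal. Improved sample complexity analysis for first order bilevel reinforcement learning. arXiv:2611.01500, 2026.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018. Numbering follows the December 2026 revision.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.
- H. Karimi, J. Nutini and M. Schmidt. The Polyak-Łojasiewicz paper: A 10-year retrospective. arXiv:2611.17745, 2026.
- F.-Y. Liao, L. Ding and Y. Zheng. Error bounds, PL condition, and quadratic growth for weakly convex functions, and linear convergences of proximal point methods. arXiv:2312.16775, 2024.
- M. P. Maniyar, Prashanth L. A., A. Mondal and S. Bhatnagar. A cubic-regularized policy Newton algorithm for reinforcement learning. *AISTATS*, 2024.
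- M. Papini, M. Pirotta and M. Restelli. Smoothing policies and safe policy gradients. *Machine Learning*, 111, 2022.
- B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.*, 3, 1963.
- M. S. Salehi, S. Mukherjee, L. Roberts and M. J. Ehrhardt. Bilevel learning via strategically inexact stochastic gradient descent. arXiv:2511.06774, 2025.
- Z. Shen, A. Ribeiro, H. Hassani, H. Qian and C. Mi. Hessian aided policy gradient. *ICML*, 2019.
- Y. Yang, B. Gao and Y. Yuan. Bilevel reinforcement learning via the development of hyper-gradient without lower-level convexity. *AISTATS*, 2025.
- R. Yuan, R. M. Gower and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. *AISTATS*, 2022.
- K. Zhang, A. Koppel, H. Zhu and T. Başar. Global convergence of policy gradient methods to (almost) locally optimal policies. *SIAM J. Control Optim.*, 58, 2020.

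# Appendix

## A Proof of Theorem 1

Write $g_t=\nabla\Phi(\nu_t)$ and $\nu_{t+1}=\nu_t-\alpha_u(g_t+e_t)$. Lemmas 2 and 3 give $\|e_t\|^2\le4C^2L_6Z\eta^{t+1}/\mu$. Since $\nabla\Phi$ is $L_g$-Lipschitz,

$$\begin{aligned}\Phi(\nu_{t+1})-\Phi(\nu_t)&\le-\alpha_u\langle g_t,g_t+e_t\rangle+\frac{L_g\alpha_u^2}2\|g_t+e_t\|^2\\&\le-\delta_1\|g_t\|^2+\frac{\delta_2L_6Z}\mu\,\eta^{t+1}.\end{aligned}$$

The second line uses $|\langle g,e\rangle|\le\frac1{2c_1}\|g\|^2+\frac{c_1}2\|e\|^2$ and $\|g+e\|^2\le2\|g\|^2+2\|e\|^2$. Sum over $t=0,\dots,T$, use $\Phi(\nu_{T+1})\ge G^*$, drop $\|g_0\|^2$, and divide by $\delta_1T$. ∎

## B Proof of Lemmas

### B.1 Proof of Lemma 1

Let $\sigma=\nabla_\theta\log p_\theta$ and $M=\nabla^2_\theta\log p_\theta$. By (1) and Assumption 3, $\|\sigma\|\le HB$, $\|M\|\le HL_1$, and $M$ is $HL_2$-Lipschitz. The first bound gives $p_{\theta'}\le e^{HB\|\theta'-\theta\|}p_\theta$, so dominated convergence lets us differentiate under the integral:

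$$\nabla F=\int f\,p_\theta\,\sigma\,d\tau,\qquad \nabla^2F=\int f\,p_\theta\,(\sigma\sigma^\top+M)\,d\tau.\tag{8}$$

Differentiating $\int\pi_\theta(a|s)\,da=1$ shows that each summand of $\sigma$ has mean zero given the past. The summands are thus orthogonal, and $\mathbb E_\theta\|\sigma\|^2\le HB^2$. By (8), $\|\nabla F\|\le b_1$ and $\|\nabla^2F\|\le b_2$.

Along a unit-speed segment in $\theta$, the matrix $p_\theta(\sigma\sigma^\top+M)$ is Lipschitz for each $\tau$. By the product rule, its derivative almost everywhere has norm at most

$$p_\theta\big(\|\sigma\|^3+3HL_1\|\sigma\|+HL_2\big).$$

Since $\|\sigma\|^3\le HB\|\sigma\|^2$, the integral of this bound over $\tau$ is at most $b_3$. Integrating along the segment and applying Tonelli's theorem shows that $\nabla^2F$ is $b_3$-Lipschitz. ∎

### B.2 Proof of Lemma 2

After scaling, Lemma 1 applies to

$$G(\nu,\cdot)-\zeta(\nu),\qquad V(\nu,\cdot),\qquad u^\top\nabla_\nu V(\nu,\cdot)\quad(\|u\|=1),$$

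whose integrands are bounded by $\bar U$, $H_\ell R$ and $H_\ell L_r$ respectively. In particular, $\|\nabla_\theta G\|\le\bar Ub_1$ and $\|\nabla^2_{\nu\theta}V\|\le H_\ell L_rb_1$.

By (8) and dominated convergence, $\nabla_\theta V$ is jointly $C^1$. By (6), its only zero in $\Theta$ for a given $\nu$ is $\theta^*(\nu)$. The implicit function theorem therefore shows that $\theta^*$ is $C^1$, with $D=-\nabla^2_{\nu\theta}V(\nabla^2_\theta V)^{-1}$ at $(\nu,\theta^*(\nu))$. Thus (5) holds, with $\|D\|\le\kappa$ and $\|w\|\le\omega$.

By Lemma 1 and Assumption 1, the maps

$$\nabla_\nu\mathcal L=\nabla_\nu G-\nabla^2_{\nu\theta}V\,w,\qquad \nabla_\theta\mathcal L=\nabla_\theta G-\nabla^2_\theta V\,w$$

are Lipschitz in their second argument, with constants $L_g+\omega H_\ell L_rb_2$ and $\bar Ub_2+\omega H_\ell Rb_3$. So $\Psi$ is $C$-Lipschitz, and (5) gives the claim. ∎

### B.3 Proof of Lemma 3

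Fix $\nu$ and put $\Delta=V(\nu,\cdot)-V(\nu,\theta^*)$. For $\theta\in\Theta$, smoothness and (6) give

$$0\le\Delta\big(\theta-\alpha_\ell\nabla\Delta(\theta)\big)\le\Delta(\theta)-\alpha_\ell\Big(1-\frac{\alpha_\ell L_6}2\Big)\|\nabla\Delta(\theta)\|^2\le\eta\,\Delta(\theta).$$

Taking $\theta\ne\theta^*$ shows that $\eta\ge0$, and the step-size condition gives $\eta<1$. By induction the iterates stay in $S_\nu$, and $\Delta(\theta^K)\le\eta^K\Delta(\theta^0)\le\eta^KL_6Z/2$. It remains to prove

$$\frac\mu8\|\theta-\theta^*\|^2\le\Delta(\theta)\qquad(\theta\in S_\nu).\tag{9}$$

Take $0<c<\sqrt{\mu/8}$, and let $x$ minimize the continuous coercive function $\sqrt{\Delta(\cdot)}+c\|\cdot-\theta\|$ on $\mathbb R^d$. Then

$$\sqrt{\Delta(x)}+c\|x-\theta\|\le\sqrt{\Delta(\theta)},$$

so $x\in S_\nu$. If $\Delta(x)>0$, minimality forces $\|\nabla\sqrt\Delta(x)\|\le c$, whereas (6) gives $\|\nabla\sqrt\Delta(x)\|\ge\sqrt{\mu/8}$. Hence $x=\theta^*$. Letting $c\uparrow\sqrt{\mu/8}$ in the last display proves (9). ∎

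## C Discussion of the Assumptions and Constants

Nothing in this appendix is used in the proof of Theorem 1.

**The case $\Theta=\mathbb R^d$ is empty.** In that case the proof of (9) applies to every $\theta\in\mathbb R^d$. But $\Delta\le2H_\ell R$, a contradiction.

**Assumptions 1–4 are consistent.** Take $n=d=H=1$, one state, and actions $a\in\{-1,0,1\}$. For $\lambda>0$, let

$$\pi_\theta(a)\propto e^{a\theta},\qquad r_\nu(a)=a^2,\qquad U_\nu(a)=\lambda a\sin\nu,\qquad \zeta(\nu)=\lambda\nu^2/2.$$

Put $m(\theta)=\mathbb E_\theta[a]$, so that $m(0)=0$ and $0<m'\le1$. The score $a-m(\theta)$ and its derivatives are bounded, and Assumptions 2 and 3 hold with $L_r=0$.

The function $V=1-(1+2\cosh\theta)^{-1}$ increases with $|\theta|$, and $V''(0)=2/9$. Choose $\Theta=(-\rho,\rho)$ on which $V''\ge1/9$, and let $\theta^0=\rho/2$. Then Assumption 4 holds with $\theta^*=0$, $\hat\mu=1/9$ and $\mu=4/9$. Finally,

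$$\Phi(\nu)=\lambda\nu^2/2,\qquad \widetilde\nabla G=\nabla_\nu G=\lambda\big(\nu+m(\theta)\cos\nu\big),$$

so Assumption 1 holds with $L_g=\lambda$.

**The factor in $\delta_2$ must be corrected.** In this example take $\nu_0=0$, $c_1=1$, $\alpha_u=1/(4\lambda)$ and any fixed $\alpha_\ell<1/L_6$. Then $G_0=G^*$, $\theta^1>0$ and $\nu_1=-m(\theta^1)/4$. With a factor $A$ in place of $4C^2$, inequality (7) at $T=1$ reads

$$\frac{\lambda^2m(\theta^1)^2}{16}\le\frac{3A\,\eta L_6Z}{\mu(1-\eta)}.$$

So $A$ must grow at least like $\lambda^2$. Our factor here is $4C^2=4\lambda^2$. The source's statement has $A=1$, and its proof has $A=L_2^2/2$, because its $\gamma_1$ vanishes when $L_r=0$. Both fail for large $\lambda$.

**Smoothness of $\Phi$ cannot be omitted.** The source's printed Assumption 1 asks only for Lipschitz continuity in $\theta$. If we set $U_\nu=0$ in the example, that condition holds for every $L_g>0$. Yet the iterates $\nu_{t+1}=(1-\alpha_u\lambda)\nu_t$ diverge whenever $\nu_0\ne0$ and $\alpha_u\lambda>2$.
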